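\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cvl}{\stackrel{\mathcal{L}}{\rightarrow}}
\newcommand{\smix}{\sigma_{\mathrm{mixed}}}
\newcommand{\QED}{\hfill\ensuremath{\square}}

\begin{document}

\title{Proving the central limit theorem for quasi-Monte Carlo ABC via a single Taylor expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quasi-Monte Carlo (QMC) points can reduce the variance of approximate Bayesian computation (ABC). The main theorem of Buchholz and Chopin measures the gain through a central limit theorem for the self-normalized estimator. This note derives the Gaussian limit from a sign comparison and one Taylor expansion. The proof uses no earlier central limit theorem, no law of large numbers and no Slutsky argument. It also shows that, under the original hypotheses, the announced limit holds if and only if the average of the simulation variances converges to its integral. The original proof uses this condition too, and a counterexample shows that it cannot be left out of the statement. It holds automatically when the proposal is the prior or the points are randomized.
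\end{abstract}

\section{Introduction}

ABC, which goes back to \citet{Tavare}, approximates a posterior distribution without evaluating the likelihood. Each proposed parameter is weighted according to how often data simulated from it fall near the observations. \citet{BC} suggested placing the parameters at QMC points while leaving the simulator random. Their main result (Theorem~4 there) says that the resulting posterior estimates are asymptotically Gaussian, with a variance to which only the simulator contributes.

Combinations of QMC and random inputs, known as mixed sequences, were introduced by \citet{Spanier}. \citet{OTB} proved a central limit theorem (CLT) for them. The proof of \citet{BC}, the only one I know of their theorem, applies that CLT to the numerator of the estimator, uses the almost sure convergence of the denominator, and joins the two by Slutsky's theorem. For randomized points, related results include the variance bound of \citet{Gerber}, the strong law of \citet{OR}, and the error rates of \citet{DH} for self-normalized importance sampling.

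This note treats numerator and denominator together. Whether the estimator lies below a given level is decided by the sign of one sum of bounded independent variables, and Taylor's formula gives the limit law of that sum. Both devices are classical. The first is that of \citet{Geary} and \citet{Fieller} for ratios; see \citet{Micaletto} for a recent reduction of the same kind for estimators of normalizing constants. The second is the textbook cumulant expansion. Together they give a proof of about half a page, whose only probabilistic input is the continuity theorem.

One qualification is needed. For deterministic points and a general proposal, the theorem as printed is false, because its hypotheses do not force the variance to converge to the stated integral. I keep those hypotheses, find the limit law along every subsequence on which the variance converges, and deduce the announced conclusion in every case in which it is true.

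Sections~\ref{sec:abc} and~\ref{sec:qmc} fix the notation and list the facts used. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} gives examples, including the counterexample, and Section~\ref{sec:conclusion} sums up. The proofs are in the Appendix.

\section{Approximate Bayesian computation}\label{sec:abc}

\subsection{Importance sampling estimator}

Let $p$ and $q$ be the prior and proposal densities on $\Theta$, and let $r=p/q$. All functions are Borel measurable. Write
\[
b(\theta)=\PP_\theta\{\delta(y,y^\star)\le\epsilon\}
\]
for the probability that a simulated data set $y$ lies within distance $\epsilon$ of the data $y^\star$. The ABC posterior is $pb/Z$, where $Z=\int pb>0$. Given $\phi:\Theta\to\R$, let $\mu$ be its posterior mean and $\bar\phi=\phi-\mu$.

Fix $M\ge1$. Given parameters $\theta_1,\dots,\theta_N$, simulate $M$ data sets from each of them, all independently. Let $\hat L_n$ be the fraction accepted at $\theta_n$, so that $M\hat L_n$ is binomial with parameters $M$ and $b(\theta_n)$. Put
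\[
w_n=r(\theta_n)\hat L_n,\qquad
\hat\phi_N=\frac{\sum_{n=1}^N w_n\phi(\theta_n)}{\sum_{n=1}^N w_n},\qquad
\Delta_N=\sqrt N\,(\hat\phi_N-\mu).
\]
If all the weights vanish, $\hat\phi_N$ may be given any real value.

\subsection{Means and variances}

At a fixed parameter, the mean of the weight $w$, the mean of $w\bar\phi$ and the variance of $w\bar\phi$ are respectively
\[
f=rb,\qquad g=\bar\phi f,\qquad v=\frac1M\,r^2\bar\phi^2\,b(1-b).
\]
Write $Qh=\int_\Theta hq$ and $Q_Nh=N^{-1}\sum_{n=1}^N h(\theta_n)$. Then $Qf=Z$ and $Qg=0$. The asymptotic variance of \citet{BC} and its finite-sample counterpart are
\[
\smix^2=\frac{Qv}{Z^2}
=\frac{1}{MZ^2}\int_\Theta\frac{p^2}{q}\,\bar\phi^2\,b(1-b),
\qquad
\sigma_N^2=\frac{Q_Nv}{Z^2}.
\]

\section{Quasi-Monte Carlo}\label{sec:qmc}

\subsection{Deterministic points}

The parameters are $\theta_n=\Gamma(u_n)$, where $\Gamma$ maps the uniform distribution on $[0,1]^d$ to $q$. The points $u_1,\dots,u_N$ may depend on $N$. Their star discrepancy $D_N^*$ is the supremum, over boxes $[0,a]\subset[0,1]^d$, of the absolute difference between the fraction of points in the box and its volume. Low discrepancy sequences have $D_N^*=\OO(N^{-1}(\log N)^d)$.

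Two standard facts are used; see \citet{KN}. The first is the Koksma--Hlawka inequality: if $\psi$ has finite Hardy--Krause variation $V(\psi)$, then
\begin{equation}\label{eq:KH}
\left|\frac1N\sum_{n=1}^N\psi(u_n)-\int_{[0,1]^d}\psi\right|\le V(\psi)\,D_N^*.
\end{equation}
The second is that, if $D_N^*\to0$, the left side of \eqref{eq:KH} tends to zero for every Riemann integrable $\psi$, that is, for every bounded and almost everywhere continuous $\psi$.

\subsection{Randomized points}

Call random points \emph{RQMC points} if each $u_n$ is uniform on $[0,1]^d$ and $D_N^*\to0$ in probability. Examples are randomly shifted low discrepancy sequences, and $(t,d)$-sequences under Owen's nested uniform scrambling. For the first $N$ points of such a scrambled sequence, \citet[Corollary~1]{Gerber} shows that
\begin{equation}\label{eq:Gerber}
\Var\left[\frac1N\sum_{n=1}^N\psi(u_n)\right]=o(N^{-1})
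\qquad\text{for every }\psi\in L^2([0,1]^d).
\end{equation}
This bound is needed only for case (ii) of Corollary~\ref{cor:rqmc}.

\section{Central limit theorems for ABC via (R)QMC}\label{sec:main}

\subsection{Importance sampling with deterministic points}

Consider the following assumptions.
\begin{itemize}
\item[(A1)] The function $\phi$ is bounded, and $r\le C$ for a constant $C$.
\item[(A2)] The functions $f\circ\Gamma$ and $g\circ\Gamma$ have finite Hardy--Krause variation.
\item[(A3)] The points are deterministic, and $\sqrt N\,D_N^*\to0$.
\end{itemize}
These are the hypotheses of Theorem~4 of \citet{BC}, except that (A3) asks for less than low discrepancy. The conclusion of that theorem is \eqref{eq:clt} below.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Then $\Delta_N\cvl\mathcal N(0,s^2)$ along every subsequence on which $\sigma_N^2\to s^2$, the case $s=0$ included. Consequently
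\begin{equation}\label{eq:clt}
\sqrt N\,(\hat\phi_N-\mu)\cvl\mathcal N(0,\smix^2)
\end{equation}
holds if and only if
\begin{equation}\label{eq:V}
Q_Nv\to Qv. \tag{V}
\end{equation}
\end{theorem}

The idea is that the event $\{\Delta_N\le z\}$ is governed by the sign of a sum $T_N$ for which
\begin{equation}\label{eq:key}
\log\EE\,e^{tT_N}=t\left(\sqrt N\,Q_Ng-z\,Q_Nf\right)+\frac{t^2}{2}\,Q_Nv+\OO(N^{-1/2}).
\end{equation}
The limit can then be read off from three deterministic averages.

Condition \eqref{eq:V} is also a step of the original proof. Theorem~2 of \citet{BC} quotes the CLT for mixed sequences for all bounded integrands, together with the assertion $C_N^2/N\to C^2_{\mathrm{qmc-mixed}}$. For the integrand $w\bar\phi$, that assertion is \eqref{eq:V}. Section~\ref{sub:counter} shows that boundedness does not suffice for it. The objection concerns only the quoted version: as I recall it, the result of \citet{OTB} assumes Riemann integrable conditional moments. The next proposition covers that assumption, and gives two others that are easier to check.

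\begin{proposition}\label{prop:V}
Assume (A1)--(A3). If at least one of $v\circ\Gamma$, $r\circ\Gamma$ and $b\circ\Gamma$ is continuous almost everywhere, then \eqref{eq:V} holds, and hence so does \eqref{eq:clt}.
\end{proposition}

\subsection{Importance sampling with randomized points}

\citet{BC} also indicate an RQMC version of their theorem. This version needs no extra condition.

\begin{corollary}\label{cor:rqmc}
Assume (A1), and let the $u_n$ be RQMC points. Then \eqref{eq:clt} holds in each of the following cases:
\begin{itemize}
\item[(i)] (A2) holds and $\sqrt N\,D_N^*\to0$ in probability;
\item[(ii)] the $u_n$ are the first $N$ points of a scrambled $(t,d)$-sequence.
\end{itemize}
\end{corollary}

The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:rqmc} do not use the binomial form of $\hat L_n$. They apply to any conditionally independent unbiased estimates of the $b(\theta_n)$ with values in $[0,1]$, once $v$ is defined as $r^2\bar\phi^2\Var_\theta[\hat L]$.

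The same expansion also gives the CLT for randomized mixed sequences, which is Theorem~3 of \citet{BC}.

\begin{proposition}\label{prop:mixed}
Let the $u_n$ be RQMC points, and let $X_1,X_2,\dots$ be i.i.d.\ and independent of them. Let $F$ be a bounded function with values in $\R^k$, and let $m(u)$ and $\Sigma(u)$ be the mean and covariance matrix of $F(u,X_1)$. Then
\[
\frac1{\sqrt N}\sum_{n=1}^N\{F(u_n,X_n)-m(u_n)\}
\cvl\mathcal N\left(0,\int_{[0,1]^d}\Sigma(u)\,du\right).
\]
\end{proposition}

\section{Examples}\label{sec:examples}

\subsection{Prior and Gaussian proposals}

If $q=p$, as in the non-sequential experiments of \citet{BC}, then $r=1$. By Proposition~\ref{prop:V}, their theorem then holds exactly as printed.

The same is true if $p$ is almost everywhere continuous on $\R^d$ and $q$ is a nondegenerate Gaussian, generated by componentwise normal quantiles followed by an affine map. Indeed, $\Gamma$ is then a diffeomorphism from $(0,1)^d$ onto $\R^d$, so $r\circ\Gamma$ is almost everywhere continuous.

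\subsection{A model in which the variance condition fails}\label{sub:counter}

Take $\Theta=[0,1]$, $q=1$, $\Gamma(u)=u$ and $\phi(\theta)=\theta$, and let $(u_n)_{n\ge1}$ be any low discrepancy sequence. The open intervals of radius $2^{-n-3}$ around the $u_n$ cover a subset of $[0,1]$ of measure at most $1/4$. Adding an interval $[0,a)$, with $a$ chosen by continuity, gives a relatively open set $A\subset[0,1]$ of measure $1/2$ that contains every $u_n$. Define
\[
(p,b)=\left(\tfrac12,1\right)\ \text{on }A,
\qquad
(p,b)=\left(\tfrac32,\tfrac13\right)\ \text{on }[0,1]\setminus A.
\]
Then $p$ is a probability density. The function $b$ is the acceptance probability for the model $y\sim\mathrm{Bernoulli}(b(\theta))$, with $y^\star=1$, $\delta(y,y^\star)=|y-y^\star|$ and $\epsilon=1/2$.

Here $r\le3/2$, $f\equiv1/2$, $Z=\mu=1/2$ and $g(\theta)=(\theta-1/2)/2$. All the hypotheses of Theorem~4 of \citet{BC} therefore hold. Every weight equals $1/2$ almost surely, so $\hat\phi_N$ is the average of $u_1,\dots,u_N$, and \eqref{eq:KH} gives $|\Delta_N|\le\sqrt N\,D_N^*\to0$. Yet
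\[
\smix^2=\frac2M\int_{[0,1]\setminus A}\left(\theta-\tfrac12\right)^2d\theta>0,
\]
so \eqref{eq:clt} is false. The reason is that (A2) controls the product $rb$, whereas $v$ depends on the two factors separately.

\section{Conclusion}\label{sec:conclusion}

The Gaussian limit of the QMC-ABC estimator follows from the single expansion \eqref{eq:key}. The point set matters only through the averages of $f$, $g$ and $v$. The original hypotheses control the first two. Convergence of the third to its integral is necessary and sufficient for the announced limit, and it follows from a mild continuity assumption or from randomizing the points.

\section{Appendix}

\subsection{Proofs of main results}

Throughout, $G$ is a standard Gaussian variable. The continuity theorem is used in the form of \citet{Curtiss}: if $\EE\,e^{tT_N}\to\EE\,e^{tT}$ for every real $t$, all these expectations being finite, then $T_N\cvl T$.

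\subsubsection{Proof of Theorem~\ref{thm:main}}

Fix $z\in\R$ and put
\[
Y_n=w_n\left\{\bar\phi(\theta_n)-\frac z{\sqrt N}\right\},
\qquad
T_N=\frac1{\sqrt N}\sum_{n=1}^NY_n
=\left(\frac1N\sum_{n=1}^Nw_n\right)(\Delta_N-z).
\]
The last identity also holds when all the weights vanish. Since the weights are nonnegative,
\begin{equation}\label{eq:sign}
\PP(T_N<0)\le\PP(\Delta_N\le z)\le\PP(T_N\le0).
\end{equation}

The $Y_n$ are independent, and $|Y_n|\le c:=C(\sup|\bar\phi|+|z|)$. The function $h\mapsto\log\EE\,e^{hY_n}$ vanishes at $0$, where its first two derivatives are $\EE Y_n$ and $\Var Y_n$. Its third derivative at any $h$ is the third central moment of $Y_n$ under the law tilted by $e^{hY_n}$, and so has modulus at most $(2c)^3$. Taylor's formula at $h=t/\sqrt N$, summed over $n$, gives
\begin{equation}\label{eq:taylor}
\log\EE\,e^{tT_N}
=\frac t{\sqrt N}\sum_{n=1}^N\EE Y_n+\frac{t^2}{2N}\sum_{n=1}^N\Var Y_n+\OO(N^{-1/2}),
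\end{equation}
with a constant that depends only on $c$ and $t$. This is \eqref{eq:key}, because
\[
\EE Y_n=g(\theta_n)-\frac{z}{\sqrt N}f(\theta_n),
\qquad
\Var Y_n=v(\theta_n)+\OO(N^{-1/2})\quad\text{uniformly in }n.
\]

By \eqref{eq:KH}, $\sqrt N\,Q_Ng\to0$ and $Q_Nf\to Z$. Along a subsequence on which $Q_Nv\to Z^2s^2$, the right side of \eqref{eq:key} thus tends to $-tzZ+t^2Z^2s^2/2$, and so $T_N\cvl Z(sG-z)$. Unless $s=z=0$, this limit has no atom at zero, and \eqref{eq:sign} gives
\[
\PP(\Delta_N\le z)\to\PP(sG\le z).
\]
This covers every continuity point of the distribution function of $sG$, and proves the first assertion.

In particular, \eqref{eq:V} implies \eqref{eq:clt}. Conversely, if \eqref{eq:clt} holds, the first assertion forces every limit point of the bounded sequence $\sigma_N^2$ to equal $\smix^2$, which is \eqref{eq:V}. \QED

\subsubsection{Proof of Proposition~\ref{prop:V}}

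A function $\psi$ of finite Hardy--Krause variation is Riemann integrable. This is Lemma~1 of \citet{OR}, and it also follows directly from \eqref{eq:KH}. Split $[0,1]^d$ into $j^d$ equal cubes and choose any one point in each. These points have star discrepancy at most $d/j$, so the upper and lower Riemann sums differ by at most $2dV(\psi)/j$.

Regard $f,g,r,b,v$ as functions on $[0,1]^d$ by composing them with $\Gamma$. We have just seen that $f$ and $g$ are almost everywhere continuous. Moreover,
\[
Mv=g^2\left(\frac rf-1\right)=g^2\left(\frac1b-1\right)\quad\text{where }f>0,
\]
and $0\le Mv\le C(\sup\bar\phi^2)f$ everywhere. Let $u$ be a continuity point of $f$, of $g$, and of either $r$ or $b$. Then $v$ is continuous at $u$, by the identity if $f(u)>0$ and by the inequality if $f(u)=0$. Under any of the three hypotheses, $v$ is therefore bounded and almost everywhere continuous. Since $D_N^*\to0$, \eqref{eq:V} follows. \QED

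\subsubsection{Proof of Corollary~\ref{cor:rqmc}}

Write $e_N(\psi)=N^{-1}\sum_n\psi(u_n)-\int\psi$. For RQMC points,
\begin{equation}\label{eq:L1}
\EE|e_N(\psi)|\to0\qquad\text{for every }\psi\in L^1([0,1]^d).
\end{equation}
Indeed, for continuous $\psi_0$ the variables $e_N(\psi_0)$ are uniformly bounded and tend to zero in probability. Marginal uniformity gives $\EE|e_N(\psi)|\le\EE|e_N(\psi_0)|+2\|\psi-\psi_0\|_1$, and continuous functions are dense in $L^1$.

It follows that, in probability,
\begin{equation}\label{eq:three}
\sqrt N\,Q_Ng\to0,\qquad Q_Nf\to Z,\qquad Q_Nv\to Qv.
\end{equation}
The last two limits come from \eqref{eq:L1}. The first comes from \eqref{eq:KH} in case (i), and from \eqref{eq:Gerber} and $\EE\,Q_Ng=0$ in case (ii).

Every subsequence has a further subsequence along which \eqref{eq:three} holds almost surely. The proof of Theorem~\ref{thm:main} uses nothing else about the points. Applied conditionally on them, it shows that, along this further subsequence,
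\[
\PP(\Delta_N\le z\mid u_1,\dots,u_N)\to\PP(\smix G\le z)
\]
almost surely, for each continuity point $z$ of the limit. Taking expectations gives \eqref{eq:clt} along the further subsequence, and hence along the whole sequence. \QED

\subsubsection{Proof of Proposition~\ref{prop:mixed}}

Fix $a\in\R^k$, and put $Y_n=a^\top\{F(u_n,X_n)-m(u_n)\}$ and $T_N=N^{-1/2}\sum_nY_n$. Given the points, the $Y_n$ are independent, centered and uniformly bounded. By \eqref{eq:taylor},
\[
\EE\left[e^{tT_N}\mid u_1,\dots,u_N\right]
=\exp\left\{\frac{t^2}{2N}\sum_{n=1}^Na^\top\Sigma(u_n)a+\OO(N^{-1/2})\right\},
\]
with a deterministic constant in the remainder. The right side is uniformly bounded, and by \eqref{eq:L1} it tends in probability to $\exp\{t^2a^\top(\int\Sigma)a/2\}$. Its expectation has the same limit. The continuity theorem and the Cram\'er--Wold device complete the proof. \QED

\end{document}
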